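# Run exchanges and point transfers: the Euclidean TSP constant is less than 0.87

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Beardwood–Halton–Hammersley theorem, the shortest tour through $n$ independent uniform points in the unit square has length asymptotic to $\beta_2\sqrt n$. The best previous deterministic upper bound is $\beta_2\le 0.8810$, which Dong and Cao obtained by bounding an eleven-dimensional integral on a computer. We prove that $\beta_2<0.8696$. Starting from the classical strip tour, we exchange short runs of points within each strip and then transfer expensive points to adjacent strips. The estimates reduce to one-dimensional integrals and can be checked on a calculator.

## 1 Introduction

Write $\mathsf{TSP}(\cdot)$ for the length of the shortest closed tour through a finite subset of the plane. Its growth on random points is described by the theorem of Beardwood, Halton and Hammersley [2].

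**Theorem 1 (BHH theorem).** *There is a constant $\beta_2$ such that, for independent uniform points $X_1,X_2,\dots$ in the unit square, $\mathsf{TSP}(X_1,\dots,X_n)/\sqrt n\to\beta_2$ almost surely.*

Experiments indicate that $\beta_2\approx0.71$ [1], but the proved bounds are far from this value. The strip construction of [2] gives $\beta_2\le0.92117$. Yu and Carlsson [9] lowered this to $0.90304$ (the journal version states $0.9038$), and Dong and Cao [3] recently reached $0.8810$. Our result is the following.

**Theorem 2.** $\beta_2<0.8696$.

The proof uses no sampling or computer search. We select local improvements by rules whose frequencies can be found exactly, and whose mean gains reduce to the mean lengths of single edges.

### 1.1 Related work

Steinerberger [8] first improved the strip tour by reordering zigzags. Yu and Carlsson [9] optimized the order within blocks of five points with fixed endpoints, and Dong and Cao [3] treated blocks of six. Our first stage develops the same idea without blocks.

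The idea of moving a point into an adjacent strip is due to Gaudio and Guan [4], who attach it by a doubled edge and prove a gain of $0.00013$. Our second stage inserts such points into existing edges and gains more than $0.018$.

There are also statistical bounds, which hold with high probability over a simulation: $0.8749$ in [3], and about $0.85$ in [4]. Theorem 2 is deterministic, and it is below the first of these but not the second. For lower bounds see [3, 5, 8]. In particular, [3] proves $\beta_2\ge0.6421$.

## 2 Background

Let $\Pi$ be a Poisson process of unit intensity in the plane. We use the standard Poisson form of Theorem 1 (see [2, 7] or [3, Lemma 1]):
$$\mathbb E\,\mathsf{TSP}(\Pi\cap[0,t]^2)/t^2\to\beta_2 .$$

Cut the plane into horizontal *strips* of height 2, and each strip into two *lanes* of height 1. A point has *level* $i\in\{0,1,2\}$ if its distance from the nearer boundary of its strip lies in $[i/3,(i+1)/3)$. The *width* of an edge is its horizontal extent. A *rate* is a mean number or amount per unit of horizontal distance in one strip.

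**Lemma 3.** *Suppose each strip is given a doubly infinite polygonal path running from left to right, and that these paths together visit all of $\Pi$. Assume that their joint law is invariant under translations preserving the strips. Assume also that each path stays within distance 1 of its strip, visits all of that strip's points of levels 1 and 2, and never falls more than 2 to the left of an earlier position. If the rate of length is $\Lambda$, then $\beta_2\le\Lambda/2$.*

*Proof.* Only $t/2+O(1)$ paths can meet $[0,t]^2$. From each, keep the part between its first and last vertex with abscissa in $[0,t]$. This part has abscissas in $[-2,t+2]$, so its mean length is at most $(t+4)\Lambda$. Its ends are at bounded mean distance from the lines $x=0$ and $x=t$. Joining the parts along these lines and taking shortcuts gives a tour of mean length at most $\Lambda t^2/2+O(t)$. $\square$

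Order the points of a strip from left to right. The horizontal gaps are independent copies of an exponential variable $Z$ of mean $1/2$. The heights are uniform, and independent of each other and of the gaps.

Let $\Delta$ be the difference of two independent uniform variables on $[0,1]$, and put
$$e_k(x)=\mathbb E\sqrt{x^2+(k+\Delta)^2/9}-x,\qquad K_k=\mathbb Ee_k(Z),\qquad N_k=\mathbb Ee_k(Z+Z'),$$
where $Z'$ is an independent copy of $Z$. An edge of width $x$ between levels $i$ and $j$ has mean length $x+e_k(x)$. Here $k=|i-j|$ within a lane, and $k=5-i-j$ between the two lanes of a strip.

Differentiation shows that $e_k$ is nonnegative, decreasing and convex, that $e_k'''\le0$, and that $xe_k(x)$ is increasing. For any random width $X$, Jensen's inequality gives
$$\sqrt{(\mathbb EX)^2+k^2/9}\ \le\ \mathbb E[X+e_k(X)]\ \le\ \sqrt{\mathbb EX^2+k^2/9+1/54}.\tag{1}$$

After averaging over levels, write the mean length as $S(x)=x+s(x)$ within a lane and $C(x)=x+c(x)$ between lanes. Direct integration and scaling give
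$$S(x)=\tfrac13(1+x^2)^{3/2}+x^2\Big(\operatorname{arsinh}\tfrac1x-\sqrt{1+x^2}\Big)+\tfrac23x^3,\qquad C(x)=4S(x/2)-S(x).\tag{2}$$
The left-to-right path of [2] has rate of length
$$\Lambda_0=1+\mathbb Es(Z)+\mathbb Ec(Z).$$

## 3 An improved upper bound

We shorten the left-to-right paths in two stages. Each step of the first removes two changes of lane, at the price of a short backward move. The second moves points of level 0 into the adjacent strip.

### 3.1 Exchanging runs

A *run* is a maximal sequence of consecutive points of a strip lying in one lane. Denote the runs by $R_k$. *Crossing* $k$ is the edge from $R_k$ to $R_{k+1}$, and $g_k$ is its width. Runs have rate 1. Seen from a typical run, all the runs (as sequences of gaps) and all the $g_k$ are independent. We can therefore compute rates as probabilities in this sequence.

A run is a singleton with probability $1/2$. Otherwise its horizontal span is exponential with mean 1. Set
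$$\ell=\log\tfrac32,\qquad \tau=\tfrac12\log2 .$$
Call a run *light* if its span is at most $\ell$, and *heavy* otherwise. Call a crossing *short* if its width is at most $\tau$, and *long* otherwise. A run is light with probability $2/3$, and a crossing is short with probability $1/2$.

Let $L$ be the span of a light run and $\zeta$ the width of a short crossing. Let $Z_b=Z+\tau\xi_b$, where $\xi_b$ is Bernoulli with mean $b$. Terms in such sums are always independent. By lack of memory, $Z_b$ is the mixture of short and long widths in which long widths have weight $(1+b)/2$. Hence, with $T_k=\mathbb Ee_k(\zeta)$,
$$\mathbb Ee_k(Z_b)=K_k-b\,(T_k-K_k).\tag{3}$$

Crossing $k$ is *eligible* if it is short and $R_k,R_{k+1}$ are light. It is *open* if neither $k-1$ nor $k-2$ is chosen, and it is *chosen* if it is eligible and open. This recursion restarts after every heavy run, so it is well defined and stationary.

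For each chosen $k$ we visit the runs in the order $R_{k-1},R_{k+1},R_k,R_{k+2}$, each from left to right. Crossings $k-1,k,k+1$ are then replaced by three edges:

- two *bridges*, from $R_{k-1}$ to $R_{k+1}$ and from $R_k$ to $R_{k+2}$, one in each lane;
- a *back edge*, from the last point of $R_{k+1}$ to the first point of $R_k$.

Different exchanges replace disjoint sets of crossings. A crossing that is not replaced is *free*, and a singleton run between two free crossings is *isolated*.

**Lemma 4.**

*(a) A crossing is chosen with probability $1/7$. Given that $k$ is chosen, $R_k$ and $R_{k+1}$ have the law of a light run, the widths $g_{k-1},g_k,g_{k+1}$ have the laws of $Z_{1/3},\zeta,Z$, and all five are independent.*

*(b) A run is isolated with probability $5/28$. Given this, its left and right crossings have independent widths with the laws of $Z_{1/3}$ and $Z_{2/5}$.*

*(c) Given the width of a crossing and one adjacent run, the crossing is free with the following probability.*

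| Given run | Heavy | Light, crossing long | Light, crossing short |
|---|---|---|---|
| On the left | $7/9$ | $11/18$ | $41/126$ |
| On the right | $6/7$ | $4/7$ | $2/7$ |

*(d) Given also that the crossing is free, the other adjacent run is isolated with probability at most $3/8$. This remains true if the given run is on the right and is known to be isolated. In that case the probability is 0 for a short crossing.*

*Proof.* Let $\chi$ be the probability of being chosen. If $k-1$ is chosen, then $R_k$ is light. The disjoint event that $k-2$ is chosen is independent of $(g_{k-1},R_k)$. Thus
$$\mathbb P(k\text{ open},\ R_k\text{ light})=\tfrac23-\chi-\tfrac23\chi .$$
Since $\chi$ is one third of this probability, $\chi=1/7$ and the probability is $3/7$. The part on which $g_{k-1}$ is long has probability $\frac67\cdot\frac12\cdot\frac23=\frac27$, which is two thirds of the total. The rule sees only which runs are light and which crossings are short, so (a) follows.

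For (b), $k$ is open and $R_k$ is a singleton with probability $\frac34\cdot\frac37=\frac9{28}$. The run is then isolated exactly when $k$ and $k+1$ are ineligible. This happens with $g_k$ long with probability $\frac12\cdot\frac79$, and with $g_k$ short with probability $\frac12\cdot\frac13$. The sum is $5/9$, of which the long case is $7/10$.

For (c), first condition on $R_k$. If it is heavy, crossing $k$ is free exactly when $k+1$ is ineligible, which has probability $7/9$. If it is light, the events "$k-1$ chosen", "$k-2$ chosen" and "$k$ open" have probabilities $\frac3{14},\frac17,\frac9{14}$. The other two entries are therefore $\frac{11}{14}\cdot\frac79$ and $\frac17\cdot\frac79+\frac9{14}\cdot\frac13$.

Next condition on $R_{k+1}$. In the three columns, neither $k-1$ nor $k$ is chosen with probabilities $\frac67,\frac67,\frac37$. Independently, $k+1$ is ineligible with probabilities $1,\frac23,\frac23$.

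For (d), suppose $R_k$ is given. If it is light and $k$ is open and short, freeness forces $R_{k+1}$ to be heavy. Otherwise $R_{k+1}$ is isolated with conditional probability $(\frac12\cdot\frac59)/\frac79=\frac5{14}$.

Suppose instead that $R_{k+1}$ is given. If it is light and $k$ is short, $R_k$ cannot be isolated. Otherwise the conditional probability is $\frac9{28}/\frac67=\frac38$, whatever lies to the right. $\square$

Put $U=\zeta+L$ and $W=U+\tau\xi_{1/6}$. Averaged over the two sides of an exchange, the outer replaced crossing has width $Z_{1/6}$, and the bridge that spans it has width $Z_{1/6}+U=Z+W$. The back edge has width $U+L'$, where $L'$ is an independent copy of $L$. The mean gain from one exchange is therefore
$$G=2\,\mathbb Ec(Z_{1/6})+\mathbb EC(\zeta)-\mathbb EC(U+L')-2\,\mathbb EU-2\,\mathbb Es(Z+W).\tag{4}$$
The first stage lowers the rate of length by $G/7$. It does not use the heights within lanes, which remain independent and uniform.

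### 3.2 Donors and receivers

We now work with the paths left by the first stage. If a point has one path neighbour in each lane, call the one in its own lane its *mate* and the other its *opposite*. The opposite of an isolated point is its left neighbour.

A *donor* is a point of level 0 of one of the following types:

1. an isolated point;
2. a singleton run on a back edge, with a mate of level 1;
3. a singleton run on a back edge, with a mate of level 2;
4. an endpoint of a back edge in a nonsingleton run, with a mate of level 2;
5. an endpoint of a free crossing in a nonsingleton run, with a mate of level 2.

Lemma 4(b) and (c) give these conditional probabilities for a crossing.

| Crossing | Free | Left run isolated | Right run isolated | Free, left run nonsingleton | Free, right run nonsingleton |
|---|---|---|---|---|---|
| Short | $10/21$ | $3/28$ | $5/42$ | $79/252$ | $1/3$ |
| Long | $2/3$ | $1/4$ | $5/21$ | $13/36$ | $8/21$ |

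In particular, ends of nonsingleton runs at free crossings have rate $175/252$. The five types have rates
$$\nu=\tfrac5{84},\quad\tfrac1{42},\quad\tfrac1{42},\quad\tfrac1{126},\quad\tfrac{25}{324}.$$

Fix one boundary of a strip, and call the lane along it the *near* lane. The *receivers* for this boundary will be selected from the edges within near runs, the near bridges, and the free crossings. These edges have disjoint horizontal ranges, apart from endpoints. Record the levels of a crossing as (near endpoint, far endpoint).

**Lemma 5.** *Using only the strip and independent coins, we can select receivers so that none has a donor as an endpoint and none serves both boundaries. Given its width and heights, an edge is selected with the following probability:*

- *an edge within a near run: $4/7$ for levels $\{0,2\}$, and 1 otherwise;*
- *a near bridge: $1/4$ if its endpoint in the exchanged run has level 0 and its other endpoint has level 1 or 2, and 1 otherwise;*
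- *a crossing of the original path: $1/4$ for levels $(0,1)$ and $(0,2)$, $10/21$ for $(1,2)$, $5/21$ for $(1,1)$, and 0 otherwise.*

*Proof.* It suffices to show that the edge survives the first stage and avoids donors with at least the stated probability. We can then discard the excess at random.

An edge within a run can touch a donor only if its levels are $\{0,2\}$. Its endpoint of level 0 ends the run with probability $1/2$. Given the run, that end lies on a free crossing or a back edge with probability at most $\max(\frac67,\frac{11}{18}+\frac3{14})=\frac67$. This leaves at least $4/7$.

A bridge touches a donor only if it has the stated levels and the exchanged run at its end is a singleton. The latter has probability $3/4$, independently of the width.

A crossing is free with probability at least $10/21$. For levels $(1,1)$, a fair coin decides which boundary it serves. For levels $(0,1)$ and $(0,2)$, the near endpoint is equally likely to be on the left or on the right. The table gives the following probabilities for short and long crossings respectively:
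$$\tfrac{10}{21}-\tfrac12\big(\tfrac3{28}+\tfrac5{42}\big)-\tfrac16\big(\tfrac{79}{252}+\tfrac13\big)>\tfrac14,\qquad
\tfrac23-\tfrac12\big(\tfrac14+\tfrac5{21}\big)-\tfrac16\big(\tfrac{13}{36}+\tfrac8{21}\big)>\tfrac14.\qquad\square$$

Call a receiver *good* if it has an endpoint of level 0, or joins two points of level 1 in the same lane. Types 2 and 5 accept only good receivers, while the other types accept all receivers.

A donor $t$ *has an offer* if its abscissa lies in the range of an acceptable receiver $pq$ that faces it from the adjacent strip. The cost of inserting it there is
$$I(t)=|pt|+|tq|-|pq|.$$
If $t^-$ and $t^+$ are its present neighbours, the gain from removing it is
$$r(t)=|t^-t|+|tt^+|-|t^-t^+|.$$

For each type, let $w$ be the probability of an offer, and let $a=\mathbb E[I(t);\text{offer}]$ for a donor with uniform height in level 0. Strips are independent and stationary, so conditioning on the donor's own strip does not change $w$. Section 4.3 shows from Lemma 5 that $w<0.225$ for good receivers and $w<0.384$ for all receivers.

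### 3.3 Separating the gains

Two donors can be adjacent only along a free crossing or a back edge. In each such pair one donor *defers* to the other:

- if both have type 1, the right one defers;
- if exactly one has type 1, the other defers;
- otherwise a fair coin decides.

Thus a donor can defer only to its opposite. Define
$$v(t)=\mathbb E\big[(r(t)-I(t))\mathbf 1_{\text{offer}}\ \big|\ \text{the strip of }t\big].$$
We move $t$ if $v(t)>0$, it has an offer, and it does not defer to a donor that has an offer. Points moved into the same receiver are visited from left to right.

No two adjacent points move, so the removal gains add, and no removal alters a receiver. The resulting paths satisfy Lemma 3, because they fall back by at most $\tau+2\ell<2$. We must still allow for several insertions into one edge.

**Lemma 6.** *The true cost of the insertions exceeds the sum of their individual costs $I(t)$ at a rate of less than $0.0006$.*

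*Proof.* If $t_1,\dots,t_n$ enter $pq$, the difference is
$$\sum_{i<n}\big(|t_it_{i+1}|+|pq|-|t_iq|-|pt_{i+1}|\big).$$
Suppose that the donors lie below $p$ and $q$. In a given term, raise the lower of $t_i,t_{i+1}$ to the height of the other. This does not lengthen $t_iq$ or $pt_{i+1}$, and these two segments now cross. Their total length is therefore at least $|pq|+x$, where $x$ is the width of $t_it_{i+1}$. So the original term is at most $|t_it_{i+1}|-x$. We sum this bound over all pairs of donors facing one receiver.

In the original left-to-right order, each neighbour of a donor is in the other lane or has level 2. A random point has this property with probability $2/3$. Two donors in one lane are not consecutive, and together they have at least three distinct neighbours. By the Mecke formula, pairs of such donors at any given horizontal distance have density at most $(1/3)^2(2/3)^3=8/243$. A receiver of width $D$ therefore contributes, in mean, at most
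$$\frac8{243}\int_0^\infty(D-x)_+\,e_0(x)\,dx .$$

For all real $y$ we have $\mathbb E(Z-y)_+\le e^{-2y}/2$. The integral thus has mean at most $K_0/4$ when $D=Z$. For a bridge this bound is multiplied by $\mathbb Ee^{2W}=4\tau\cdot\frac98\cdot\frac76<2$.

At one boundary, receiving run edges, crossings and bridges have rates at most $1/2$, $1/7$ and $1/7$. Since $\frac12+\frac17+\frac27<1$ and $K_0\le0.0338$ by Table 1, the two boundaries contribute less than $2\cdot\frac8{243}\cdot\frac{0.0338}4<0.0006$. $\square$

**Lemma 7.** *For each type, let $r_j$ be a lower bound for the mean of $r(t)$ given that the opposite has level $j$. For type 1, require this bound to hold when the left width has the law of $Z_b$, for every $0\le b\le1/3$. Then the second stage lowers the rate of length by at least*
$$\sum_{\rm types}\frac\nu3\Big[(1-\eta)(wr_0-a)+(wr_1-a)+(wr_2-a)\Big]-0.0006,\tag{5}$$
*where $\eta=0.096$ for type 1, $\eta=0.102$ for types 2–4, and $\eta=0.168$ for type 5.*

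*Proof.* A donor and its opposite receive their offers from different strips. Given their own strip and its coins, these offers are independent. Hence $t$ contributes $v(t)_+(1-w')$ in conditional mean. Here $w'$ is the offer probability of its opposite if $t$ defers, and 0 otherwise.

Now condition only on the type of $t$ and on the widths and endpoint heights of its two edges. These determine $v(t)$. If $j\ne0$, then $w'=0$. If $j=0$, the conditional mean of $w'$ is bounded as follows.

- For type 1, Lemma 4(d) gives $\frac38(0.384)=0.144$ when the left crossing is long, and 0 when it is short.
- For types 2–4, the mate of the opposite has an independent uniform level. This gives $\frac12\cdot\frac13(0.225+0.384)<0.102$.
- For type 5, Lemma 4(d) gives $\frac38(0.384)+\frac58\cdot\frac13\cdot\frac12(0.225)<0.168$.

Substitute these bounds, then replace $v(t)_+$ by $v(t)$ and average. For type 1 with $j=0$, short and long left crossings receive weights $\frac13$ and $\frac23(1-0.144)$. These sum to $1-0.096$, and the normalized law is that of $Z_b$ for some $b\in[0,1/3]$. Lemma 6 supplies the last term. $\square$

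## 4 Numerical evaluation

It remains to bound $\Lambda_0$, (4) and (5). As in [9], convexity determines the direction of our quadrature errors.

### 4.1 The basic integrals

Let $\kappa(y)=\mathbb E[\sqrt{Z^2+y^2}-Z]$. In terms of Struve and Bessel functions,
$$\kappa(y)=\tfrac{\pi y}2\big(\mathbf H_1(2y)-Y_1(2y)\big)-\tfrac12$$
by [6, 11.5.2]. Their expansions [6, 11.2.1 and 10.8.1] give
$$\kappa(y)=\sum_{m\ge0}(-1)^m\left[\frac{4^{m+1}y^{2m+3}}{(2m+1)!!\,(2m+3)!!}+\frac{y^{2m+2}}{m!\,(m+1)!}\Big(\frac{\psi(m+1)+\psi(m+2)}2-\log y\Big)\right],$$
where $\psi$ is the digamma function.

Set $M(y)=\int_0^y(y-u)\kappa(u)\,du$. Since $\Delta$ has a triangular density,
$$K_k=9\big[M(\tfrac{k+1}3)-2M(\tfrac k3)+M(\tfrac{|k-1|}3)\big].$$
Differentiation in the parameter of the exponential law shows that replacing $Z$ by $Z+Z'$ replaces $\kappa$ by $2\kappa-y\kappa'$. So $N_k$ is given by the same formula with $4M-yM'$ in place of $M$.

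We integrate the series termwise. For $y\le2$, the terms with $m\ge10$ contribute less than $10^{-6}$ to $M$ and to $4M-yM'$. The results are in Table 1.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $K_k$ | 0.0337 | 0.1579 | 0.4031 | 0.6854 | 0.9853 | 1.2950 |
| $N_k$ | 0.0151 | 0.0886 | 0.2629 | 0.4894 | 0.7465 | |
| $T_k\ge$ | | 0.2135 | 0.5306 | 0.8582 | 1.1887 | |
| $T_k\le$ | | | | 0.8722 | 1.1993 | 1.5288 |

*Table 1: The entries for $K_k$ and $N_k$ are within $10^{-4}$ of the true values. The bounds on $T_k$ follow from (1) and the moments of $\zeta$ below.*

The same series gives
$$\mathbb Es(Z)=2M(1)<0.1710,\qquad 0.6984<\mathbb Ec(Z)=M(2)-2M(1)<0.6985 .$$
Consequently
$$\Lambda_0<1.8695.\tag{6}$$

We also need the moments
$$\mathbb E\zeta=\tfrac12-\tau=0.15342\ldots,\qquad \mathbb E\zeta^2=\tfrac12-\tau-\tau^2=0.03331\ldots,$$
$$\mathbb EL=\tfrac14-\tfrac\ell2=0.04726\ldots,\qquad \mathbb EL^2=\tfrac12-\ell-\tfrac{\ell^2}2=0.01233\ldots.$$
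They give $\mathbb EU=0.20069\ldots$, $\mathbb EW=0.25845\ldots$ and $\mathbb EW^2=0.10335\ldots$.

### 4.2 The gain from an exchange

The function $C$ is increasing and concave in $x^2$, with $C(0)=1$. Formula (2) gives $C(0.35)>1.0719$ and $C(0.303)<1.0552$. Since $\zeta<0.35$ and $\mathbb E(U+L')^2<0.303^2$,
$$\mathbb EC(\zeta)\ge1+0.0719\,\frac{\mathbb E\zeta^2}{0.35^2}>1.0195,\qquad \mathbb EC(U+L')<1.0552 .$$

Next let
$$\sigma(u)=\mathbb Es(Z+u)=e^{2u}\Big(\mathbb Es(Z)-\int_0^u2e^{-2x}s(x)\,dx\Big).$$
The integrand is convex, so the midpoint rule underestimates the integral. With eight cells on $[0,0.4]$ it gives more than $0.1274$. Hence $\sigma(0.4)<0.09704$.

Put $u_0=\mathbb EW^2/\mathbb EW=0.39989\ldots$. As $|\sigma'|\le1$, we have $\sigma(u_0)<0.0972$. Because $\sigma'''\le0$, the quadratic that agrees with $\sigma$ at 0 and is tangent to it at $u_0$ lies above $\sigma$ on $[0,\infty)$. Taking its expectation at $W$ gives
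$$\mathbb Es(Z+W)\le\Big(1-\frac{\mathbb EW}{u_0}\Big)\sigma(0)+\frac{\mathbb EW}{u_0}\,\sigma(u_0)<0.1234 .$$

Identity (3) also holds for $c$. Substituting it in (4), we obtain
$$G=\tfrac73\mathbb Ec(Z)+\tfrac23\mathbb EC(\zeta)+\tfrac13\mathbb E\zeta-\mathbb EC(U+L')-2\,\mathbb EU-2\,\mathbb Es(Z+W)>0.657.\tag{7}$$

### 4.3 Insertion costs and removal gains

An edge from a donor to level $i$ of the adjacent strip has index $k=1+i$ in the near lane and $k=6-i$ in the far lane. For a given receiver, let $k,k'$ be the indices of the two new edges, and let $m$ be the index of the receiver itself.

A class of receivers with rate $\rho$ and width $D$ contributes $\rho\,\mathbb ED$ to $w$. Its contribution to $a$ is
$$\rho\,\mathbb E\Big[\int_0^D(e_k+e_{k'})(x)\,dx-De_m(D)\Big]\le\rho\Big[(K_k+K_{k'})\,\mathbb ED-\tfrac12N_m\Big].\tag{8}$$
For $D=Z$ this is an equality. For $D=Z+W$ it follows because $e_k$ decreases and $xe_m(x)$ increases.

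Before selection, near run edges, near bridges and original crossings have rates $1/2$, $1/7$ and $1$. Each ordered pair of levels has probability $1/9$. Lemma 5 and (8) now give Table 2, where $d=\frac12+\mathbb EW$.

| Receivers | Good: $w$ | Good: $a\le$ | Other: $w$ | Other: $a\le$ |
|---|---|---|---|---|
| Run edges | $1/7$ | 0.0751 | $1/12$ | 0.0933 |
| Bridges | $d/14$ | 0.0310 | $d/21$ | 0.0413 |
| Crossings | $1/36$ | 0.0190 | $5/126$ | 0.0458 |

*Table 2: Contributions to the probability and cost of an offer.*

Thus $w=0.2248\ldots$ and $a\le0.1251$ for good receivers. For all receivers, $w=0.3839\ldots$ and $a\le0.3055$.

We next bound the mean removal gains, given that the opposite has level $j$.

*Type 1.* The edge created by the removal has width stochastically at least $Z+Z'$. By Lemma 4(b), the mean gain is at least
$$\mathbb Ee_{5-j}(Z_{1/3})+\frac13\sum_{i=0}^2\big[\mathbb Ee_{5-i}(Z_{2/5})-N_{|i-j|}\big].$$
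We evaluate this by (3). The bound also holds for left width $Z_b$ with $b\le1/3$, as Lemma 7 requires.

*Types 2 and 3.* Let the mate have level $i$. The two deleted edges have widths $Z_{1/6}+U$ and $U$, and the new edge has width $Z_{1/6}$. The mean gain is
$$\mathbb EU+\mathbb Ee_i(Z+W)+\mathbb E[U+e_{5-j}(U)]-\mathbb Ee_{5-i-j}(Z_{1/6}).$$
Applying (1) separately on $Z\le\tau$ and on $Z>\tau$ bounds the second term below by $0.0835$ for $i=1$, and by $0.2786$ for $i=2$. We use (1) for the third term and (3) for the fourth.

*Type 4.* Let $L^*$ be the span of a light nonsingleton run. Its first two moments are four times those of $L$. The back edge has width $U+L^*$, and the new edge is no wider. The edge to the mate has mean length at least $2/3$. So the mean gain is at least
$$\tfrac23+\mathbb E[U+L^*+e_{5-j}(U+L^*)]-\mathbb E[U+L^*+e_{3-j}(U+L^*)],$$
which we bound by (1).

*Type 5.* First give every right end of a nonsingleton run weight $7/9$, and every left end weight $6/7$. The total rate is then $206/252$. The two widths at such an end are independent copies of $Z$, so the mean gain is $K_2+K_{5-j}-N_{3-j}$.

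By Lemma 4(c), we recover the true distribution by subtracting a measure of mass $31/252$, under which the run's span has the law of $L^*$. A removal gains at most twice the distance to the mate. Under the subtracted measure the mean gain is therefore at most
$$2\sqrt{4\,\mathbb EL^2+4/9+1/54}<1.432 .$$
The true mean gain is thus at least
$$\frac{206\,(K_2+K_{5-j}-N_{3-j})-31\cdot1.432}{175}.$$

### 4.4 Results

Table 3 lists these bounds and the resulting terms of (5). All decimal entries are rounded down and allow for the uncertainty in Table 1.

| Type | $\nu$ | Receivers | $r_0$ | $r_1$ | $r_2$ | Term in (5) |
|---|---|---|---|---|---|---|
| 1 | $5/84$ | all | 1.998 | 1.753 | 1.404 | 0.02020 |
| 2 | $1/42$ | good | 1.011 | 0.975 | 0.922 | 0.00212 |
| 3 | $1/42$ | all | 1.501 | 1.445 | 1.350 | 0.00559 |
| 4 | $1/126$ | all | 1.281 | 1.250 | 1.178 | 0.00129 |
| 5 | $25/324$ | good | 1.168 | 1.070 | 0.923 | 0.00802 |

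*Table 3: Lower bounds for the gains from transfers.*

*Proof of Theorem 2.* The last column sums to $0.03722$. By Lemma 7, the second stage lowers the rate of length by more than $0.0366$. Together with (6) and (7), this gives
$$\Lambda<1.8695-\frac{0.657}7-0.0366<1.7391 .$$
Lemma 3 now yields $\beta_2\le\Lambda/2<0.8696$. $\square$

## 5 Conclusions and future work

Strips of height 2 alone give a constant of about $0.935$. Exchanging runs lowers it below $0.888$, and transferring points lowers it below $0.8696$.

Several sources of gain remain unused. The exchange rule ignores heights within lanes, only single points are transferred, and an edge at a donor is never a receiver even when that donor stays in place. The simulations in [4] suggest that local changes to strip tours can reach about $0.85$. Approaching $0.71$ will probably require a different starting tour.

## References

[1] D. L. Applegate, R. E. Bixby, V. Chvátal and W. J. Cook. *The Traveling Salesman Problem: A Computational Study*. Princeton University Press, 2006.

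[2] J. Beardwood, J. H. Halton and J. M. Hammersley. The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55:299–327, 1959.

[3] Z. Dong and J. Cao. New bounds for the Euclidean TSP constant. arXiv:2610.02809, 2026.

[4] J. Gaudio and C. K. Guan. An improved upper bound for the Euclidean TSP constant using band crossovers. arXiv:2602.11250, 2026.

[5] J. Gaudio and P. Jaillet. An improved lower bound for the traveling salesman constant. *Operations Research Letters*, 48(1):67–70, 2020.

[6] *NIST Digital Library of Mathematical Functions*. https://dlmf.nist.gov/.

[7] J. M. Steele. *Probability Theory and Combinatorial Optimization*. SIAM, 1997.

[8] S. Steinerberger. New bounds for the traveling salesman constant. *Advances in Applied Probability*, 47(1):27–36, 2015.

[9] J. Yu and J. G. Carlsson. A new upper bound for the Euclidean TSP constant. Preprint, 2023. Journal version: J. G. Carlsson and J. Yu, *INFORMS Journal on Computing*, doi:10.1287/ijoc.2024.0538.
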